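# The breakdown point of robust estimators in isotonic partly linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many outliers an MM-estimator of the regression parameter withstands when the nonparametric component of a partly linear model is monotone. If the constraint is imposed in every step, the finite-sample breakdown point is an explicit function of the largest number $L$ of design points on which some projection of the $p$ carriers agrees with an admissible monotone function. With many knots, $L$ is a longest monotone subsequence in the sense of Kruskal. We obtain its first-order asymptotics for all $1\le p\le n$, extending a theorem of Odlyzko, Shearer and Siders for fixed $p$, and find a phase transition at $p\log p\asymp\sqrt n$. Below it, the optimally tuned estimator has breakdown point at least $1/2-(1+o_P(1))/\sqrt n$ for any number of knots, and this is sharp. As an application, we consider the algorithm proposed for the log-Gamma model, whose initial scale ignores the constraint. Its asymptotic breakdown point is strictly smaller than $1/2$.

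## 1 Introduction

Partly linear models let one covariate act through an unknown function, which in many applications is known to be monotone. We consider observations $(z_i,x_i,t_i)\in\mathbb R\times\mathbb R^p\times[0,1]$, $1\le i\le n$, with

$$z_i=x_i^{\top}\beta_0+\eta_0(t_i)+u_i, \tag{1}$$

where $\eta_0$ is nondecreasing. When $z_i$ is the logarithm of a Gamma response, this is the isotonic log-Gamma model.

Classical estimators for (1) were studied by Huang (2002) and Lu (2010), and M-estimators by Du *et al.* (2013). Boente *et al.* (2018) combine $k$ monotone B-splines with a bounded loss function calibrated by an initial S-estimator. They obtain consistency and rates of convergence, and illustrate resistance to outliers numerically. This suggests a question: how many outliers does the estimator of $\beta_0$ tolerate, and what does monotonicity contribute?

For linear regression the answer is classical; see Rousseeuw and Yohai (1984) and Yohai (1987). It depends on the largest subdesign on which the parameter of interest is not identifiable (Müller, 1995; Müller and Neykov, 2003). With unrestricted splines, that subdesign typically has $k+p-1$ points, so every knot has a cost. Under monotonicity, Álvarez and Yohai (2012) give a lower bound for the breakdown point of isotonic M-estimators of $\eta_0(t)$, with a convex loss and no linear part. We know of no earlier result for $\beta_0$ in (1).

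We show that the relevant quantity is now a longest monotone subsequence. Kruskal (1953) extended monotonicity to sequences of vectors by projecting them on a line. For random points in a fixed dimension, Odlyzko *et al.* (1997) proved that the longest such subsequence has mean length asymptotic to $2\sqrt n$, as in dimension one. We solve this problem for every $p\le n$. The value $2\sqrt n$ persists exactly when $p\log p=o(\sqrt n)$, while for $p=n^{\alpha}$ with $\alpha>1/2$ the length is asymptotic to $\alpha p/(2\alpha-1)$. Thus monotonicity puts a ceiling on the cost of the knots. We also show that it must be imposed from the first step, since otherwise a fixed fraction of the breakdown point is lost.

The estimators are defined in Section 2, and their breakdown point is studied in Section 3. Section 4 deals with the algorithm for the log-Gamma model, and Section 5 contains final comments. The results on breakdown are proved in Appendix A and those on monotone subsequences in Appendix B.

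## 2 The robust estimators

Let $\mathcal G$ be the class of nondecreasing functions on $[0,1]$. Let $B_1,\dots,B_k$ be the B-splines of a fixed order $\ell\ge2$, with simple interior knots and boundary knots repeated $\ell$ times. Write $g_\lambda=\sum_j\lambda_jB_j$ and

$$\mathcal S_k=\{g_\lambda:\lambda\in\mathbb R^k\},\qquad \mathcal M_k=\{g_\lambda:\lambda_1\le\dots\le\lambda_k\}\subset\mathcal G .$$

From now on, $\mathcal M$ stands for either $\mathcal M_k$ or $\mathcal G$. A fit $\theta=(\beta,g)$ has residuals $r_i(\theta)=z_i-x_i^\top\beta-g(t_i)$. It *passes through* the observations whose residual is zero.

The size of a residual is $D(r)=|r|$ or, for the log-Gamma model, $D(r)=(e^r-r-1)^{1/2}$. Let $\phi$ be continuous and strictly increasing on $[0,1]$, with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$. Tukey's biweight is an example. Define

$$W(\theta,s)=\sum_{i=1}^n\Big[1-\phi\Big(\frac{D(r_i(\theta))}{s}\Big)\Big]\quad(s>0),\qquad W(\theta,0)=\#\{i:r_i(\theta)=0\}.$$

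This function is continuous and nondecreasing in $s$, and maximizing it in $\theta$ amounts to minimizing the loss. For a real number $0<h<n$, the M-scale with right-hand side $1-h/n$ is

$$\sigma(\theta)=\min\{s\ge0:W(\theta,s)\ge h\}.$$

Let $\gamma$ be a continuous function with $\gamma(0)=0$ and $\gamma(s)\ge s$. The *monotone MM-estimator* is defined as follows.

* **Step 1.** Compute $\hat\sigma=\min\{\sigma(\theta):\theta\in\mathbb R^p\times\mathcal M\}$.
* **Step 2.** Take the tuning constant $\hat c=\gamma(\hat\sigma)$.
* **Step 3.** Let $\hat\theta=(\hat\beta,\hat\eta)$ maximize $W(\theta,\hat c)$ over $\mathbb R^p\times\mathcal M$.

Both extrema are attained (see Appendix A), and our results hold whichever maximizer is selected. The choice $\gamma(s)=s$ gives an S-estimator, and larger values are used to gain efficiency.

Following Donoho and Huber (1983), let $m^*$ be the smallest $m$ such that $\|\hat\beta\|$ can be made arbitrarily large by replacing $m$ observations. The breakdown point is $m^*/n$.

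## 3 Breakdown point

### 3.1 Finite-sample results

The design enters only through

$$L=L(\mathcal M)=\max_{b\ne0,\ g\in\mathcal M}\#\{i:\ x_i^\top b=g(t_i)\}.$$

If the sample is sorted by distinct values of $t$, then $L(\mathcal G)$ is the length of the longest nondecreasing subsequence of $x_1^\top b,\dots,x_n^\top b$, maximized over $b\neq 0$.

**Theorem 3.1.** *Fix $t_1,\dots,t_n$. For Lebesgue-almost every $(x_1,\dots,x_n)$ the following holds. If $L<h<n$ and $\hat\sigma>0$ at the original sample, then*

$$m^*=\big\lceil\min(n-h,\ h-L)\big\rceil .$$

*In particular, $h=n/2$ gives $m^*=\lceil n/2\rceil-L$, and $h=(n+L)/2$ gives the largest value, $m^*=\lceil (n-L)/2\rceil$.*

### 3.2 Asymptotic behaviour of $L$

The dimension $p=p_n$ may be any sequence with $1\le p\le n$, and the law of $x_i$ may change with $n$. We use the following assumptions.

* **C1.** The pairs $(x_i,t_i)$ are i.i.d., $x_i$ is independent of $t_i$, and both have densities.
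* **C2.** There is a constant $K_0$ such that $\mathbb E(b^\top x_1)^2\le K_0$ for every unit vector $b$, and every two-dimensional orthogonal projection of $x_1$ has a density bounded by $K_0$.
* **C3.** The density of $t_1$ is bounded away from $0$ and $\infty$. The knots are nonrandom, and the ratio of the largest to the smallest spacing is bounded.

Define the increasing convex bijection $I:[2,\infty)\to[0,\infty)$ and the sequence $\Lambda$ by

$$I(y)=2y\operatorname{arccosh}(y/2)-2\sqrt{y^2-4},\qquad \Lambda=\Lambda_{n,p}=\sqrt n\;I^{-1}\!\Big(\frac{p\log p}{\sqrt n}\Big).$$

**Theorem 3.2.** *Under C1, $L(\mathcal G)\le(1+o_P(1))\Lambda$. Under C1 and C2, $L(\mathcal G)/\Lambda\to1$ in probability.*

Since $I(y)\sim2y\log y$ as $y\to\infty$, the theorem contains the following regimes.

| Dimension | First-order value of $L(\mathcal G)$ |
|---|---|
| $p\log p=o(\sqrt n)$ | $2\sqrt n$ |
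| $p\log p\sim\kappa\sqrt n$, $0<\kappa<\infty$ | $I^{-1}(\kappa)\sqrt n$, with $I^{-1}(\kappa)>2$ |
| $p=n^{\alpha+o(1)}$, $1/2<\alpha\le1$ | $\alpha p/(2\alpha-1)$ |

The next result describes the effect of the number of knots.

**Theorem 3.3.** *Assume C1.*

*a) Almost surely, $L(\mathcal M_k)\le\min\{k+p-1,\ L(\mathcal G)\}$.*

*b) Suppose that C3 holds, that $p$ and the law of $x_1$ are fixed, and that its density is bounded away from zero on some ball. If $k^2\log n/n\to0$, then $\mathbb P(L(\mathcal M_k)=k+p-1)\to1$.*

*c) If C2 and C3 hold and $k/\Lambda\to\infty$, then $L(\mathcal M_k)/\Lambda\to1$ in probability.*

**Remark 3.1.** Let $p=o(n)$ and use the nonrandom value $h=(n+\Lambda)/2$. Under C1 and the conditions of Theorem 3.1, for any number and position of the knots,

$$\frac{m^*}{n}\ \ge\ \frac12-(1+o_P(1))\frac{\Lambda}{2n}.$$

Under C2, no choice of $h$ improves on this for $\mathcal G$, or for $\mathcal M_k$ in the setting of part c). When $p\log p=o(\sqrt n)$, the right-hand side is $1/2-(1+o_P(1))/\sqrt n$. Part b) covers the range $k=O(n^\nu)$, $\nu<1/2$, used by Boente *et al.* (2018).

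**Remark 3.2.** $L$ is invariant under nonsingular affine transformations of the carriers. Hence C2 covers all nondegenerate normal laws. It also covers all log-concave densities, since their standardized bivariate marginals have uniformly bounded densities (Lovász and Vempala, 2007).

The upper bound extends to dependent covariates. Suppose that the density of $(x_1,t_1)$ is at most $K$ times the product of its marginals. Rejection sampling embeds the sample, with probability tending to one, in a sample of size $(K+o(1))n$ satisfying C1. Therefore $L\le(\sqrt K+o_P(1))\Lambda_{n,p}$.

## 4 The log-Gamma regression model

The algorithm of Boente *et al.* (2018, Section 4) takes $h=n/2$ and $\gamma(s)=\max\{s,C(s)\}$, where $C(s)$ gives a prescribed efficiency at the shape parameter estimated from $s$. Its initial scale is minimized over $\mathbb R^p\times\mathcal S_k$, and $\mathcal M_k$ is used only in the final step. We study this procedure with unit leverage weights and global optimization, and denote its breakdown number by $m^{\rm U}$. The following assumptions also include symmetric errors.

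* **C4.** Model (1) holds with $\eta_0$ continuous. The errors are i.i.d. and independent of the design, and their density is a fixed positive nonincreasing function of $D(u)$.
* **C5.** The $t_i$ are i.i.d. with a fixed density. The knots are nonrandom, their largest spacing tends to zero, and $k+p=o(n)$.

The log-Gamma density with shape $\alpha$ is proportional to $\exp\{-\alpha D^2(u)\}$, so it satisfies C4. The function $a(s)=1-\mathbb E\,\phi(D(u_1)/s)$ increases continuously and strictly from $0$ to $1$. For $0<\epsilon<1/2$, let $s_\epsilon$ solve $(1-\epsilon)a(s_\epsilon)=1/2-\epsilon$, and put

$$\epsilon_\gamma=\inf\big\{\epsilon\in(0,1/2):\ (1-\epsilon)\,a(\gamma(s_\epsilon))<\epsilon\big\}.$$

**Theorem 4.1.** *Under C4 and C5, $m^{\rm U}/n\le\epsilon_\gamma+o_P(1)$. Moreover, $\epsilon_\gamma<1/2$ for every rule $\gamma$, and $\epsilon_\gamma=1/4$ when $\gamma(s)=s$.*

**Remark 4.1.** For normal errors, the biweight and the usual 95% efficiency rule $\gamma(s)=(4.685/1.548)s$, numerical evaluation gives $\epsilon_\gamma\approx0.36$. In contrast, under C1 and C5, Theorems 3.1 and 3.3 a) show that imposing the constraint in Step 1 gives asymptotic breakdown point $1/2$.

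The reason for the loss is that an unrestricted spline absorbs a cluster of outliers with one spike. Step 1 then treats them as perfectly fitted and returns a scale that is too small. The final step cannot use the spike, and at that scale it prefers the outliers to the regular observations. That a small scale lowers the breakdown point of a bounded loss goes back to Huber (1984), in the location model.

## 5 Final comments

Monotonicity affects the robustness of $\hat\beta$ in two ways. When it is imposed throughout, it limits the cost of the nonparametric component to a longest monotone subsequence of the carriers, whose length we have determined in every dimension. When it is imposed only at the end, the estimator no longer has asymptotic breakdown point $1/2$. The initial S-estimator should therefore be constrained as well.

We have not determined $L(\mathcal M_k)$ to first order outside the ranges in Theorem 3.3 b) and c), and Theorem 4.1 gives only an upper bound. Leverage weights, discrete responses and the breakdown of $\hat\eta$ are not treated.

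## Appendix A: Breakdown

For $S\subset\{1,\dots,n\}$, let $X_S$ be the matrix with rows $x_i^\top$, $i\in S$. Define

$$\mathcal K_S=\{(g(t_i))_{i\in S}:g\in\mathcal M\},\qquad \mathcal C_S=X_S\mathbb R^p+\mathcal K_S .$$

Both are polyhedral cones, hence closed. The same is true with $\mathcal S_k$ in place of $\mathcal M$.

This yields existence of the estimators. Given fits $\theta_j$ and scales $s_j\to s$, pass to a subsequence on which $S=\{i:D(r_i(\theta_j))\le s_j\}$ is constant and the residuals in $S$ converge. Since $\mathcal C_S$ is closed, some fit $\theta$ has the limiting residuals on $S$. Along the subsequence, $W(\theta,s)\ge\limsup W(\theta_j,s_j)$. So the extrema in Steps 1 and 3 are attained.

If $\tilde\theta$ solves Step 1, then at any sample the monotone MM-estimator satisfies, as in Yohai (1987),

$$W(\hat\theta,\hat c)\ge W(\tilde\theta,\hat c)\ge W(\tilde\theta,\hat\sigma)\ge h. \tag{A.1}$$

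**Lemma A.1.** *For almost every $(x_1,\dots,x_n)$ and every $S$, if $X_Sb\in\mathcal K_S$ for some $b\ne0$, then $\mathcal C_S=\mathbb R^S$.*

*Proof.* Otherwise, there is $v\ne0$ with $v^\top c\le0$ for all $c\in\mathcal C_S$. Then $v^\top X_S=0$, and $F=\mathcal K_S\cap v^\perp$ is a face of $\mathcal K_S$ containing $X_Sb$. Let the columns of $Q$ be a basis of $F^\perp$, so that $v=Qv'$ with $v'\ne0$. We have $Q^\top X_Sb=0$ and $v'^\top Q^\top X_S=0$. Hence $Q^\top X_S$ has neither full column rank nor full row rank. For each of the finitely many pairs $(S,F)$, this happens on a null set. ∎

**Lemma A.2.** *Let $\theta^*=(\beta^*,g^*)$ satisfy $\|\beta^*\|>K$, and let $T\ge0$. Then $\theta^*$ passes through a point $(z^*,x^*,0)$ with the following property. For any fit with $\|\beta\|\le K$ and $g\in\mathcal G$, either the residual $r^*$ of this point has $D(r^*)>T$, or all the original observations have $D(r_i)>T$.*

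*Proof.* Take $x^*=R\beta^*/\|\beta^*\|$ and $z^*=R\|\beta^*\|+g^*(0)$. Since $g(t_i)\ge g(0)$,

$$r^*-r_i\ge R(\|\beta^*\|-K)+g^*(0)-z_i-K\|x_i\|.$$

For large $R$ and all $i$, this exceeds the length of the bounded interval $\{D\le T\}$. ∎

### A.1 Proof of Theorem 3.1

Let $m<\min(n-h,h-L)$ and replace $m$ observations arbitrarily. The zero fit satisfies

$$W(0,s)\ge(n-m)\big[1-\phi\big(\max_iD(z_i)/s\big)\big],$$

where the maximum is over the original sample. This exceeds $h$ for large $s$. Hence $\hat c\le T$ for a constant $T$ independent of the contamination. By (A.1), the set $S$ of retained observations with $D(r_i(\hat\theta))\le T$ has at least $h-m>L$ elements.

Suppose that $\|\hat\beta\|\to\infty$ along a sequence of contaminations. Along a subsequence, $S$ is constant and $-\hat\beta/\|\hat\beta\|\to b\neq0$. The residuals in $S$ are bounded, so $\hat\eta(t_i)/\|\hat\beta\|\to x_i^\top b$ for $i\in S$. As $\mathcal K_S$ is closed, $X_Sb\in\mathcal K_S$, which contradicts $|S|>L$.

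Now let $m=\lceil\min(n-h,h-L)\rceil$, so that $m\le n-L$, and fix $K>0$. Take $b$, $g$ and a set $S$ attaining $L$. By Lemma A.1, some fit passes through all the observations in $S$. Adding a large multiple of $(-b,g)$ gives a fit $\theta^*\in\mathbb R^p\times\mathcal M$ that still passes through them and has $\|\beta^*\|>K$.

Replace $m$ observations outside $S$ by copies of a point through which $\theta^*$ passes. The new value $s_0$ of $\sigma(\theta^*)$ does not depend on that point. We may therefore choose it by Lemma A.2, with $T=\max_{[0,s_0]}\gamma\ge\hat c$.

Suppose that $\|\hat\beta\|\le K$. Since $W(\hat\theta,\hat c)\ge W(\theta^*,\hat c)\ge m+L>m$, some original observation contributes to $W(\hat\theta,\hat c)$. By Lemma A.2, the outliers contribute nothing. There are two cases.

* If $m\ge h-L$, then $\hat\sigma=\hat c=0$. By (A.1), $\hat\theta$ passes through at least $h$ original observations.
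* If $m\ge n-h$, then $h\le W(\hat\theta,\hat c)\le n-m\le h$. So $\hat\theta$ passes through all the $h$ retained observations.

Both contradict $\hat\sigma>0$ at the original sample. Thus $\|\hat\beta\|>K$, and $K$ was arbitrary. ∎

### A.2 Proof of Theorem 4.1

As $\epsilon\uparrow1/2$, we have $s_\epsilon\to0$ and $a(\gamma(s_\epsilon))\to0$, so $\epsilon_\gamma<1/2$. If $\gamma(s)=s$, the defining inequality reads $1/2-\epsilon<\epsilon$, so $\epsilon_\gamma=1/4$.

Take any $\epsilon$ satisfying the defining inequality. Replace the $m=\lceil\epsilon n\rceil$ observations with the smallest $t_i$ by copies of a point $(z^*,x^*,0)$. Let $A(s)$ be the maximum, over $\mathbb R^p\times\mathcal S_k$, of the contribution of the retained observations to $W(\theta,s)$. We first show that, for each $s>0$,

$$A(s)/n\to(1-\epsilon)a(s)\quad\text{in probability}. \tag{A.2}$$

Condition on the design and write

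$$1-\phi(D(r)/s)=\int_0^1\mathbb 1\{D(r)<sv\}\,d\phi(v).$$

Each set $J=\{D<sv\}$ is an interval. As $\theta$ and $J$ vary, $\{i:r_i(\theta)\in J\}$ is the intersection of two positivity sets of a linear space of dimension at most $k+p+1=o(n)$. By Sauer's lemma there are $e^{o(n)}$ such sets. Symmetrization and Hoeffding's inequality then show that their cardinalities are uniformly within $o_P(n)$ of their means.

By C4, $J$ has the largest probability among its translates, that is, $\mathbb P(u_1-\mu\in J)\le\mathbb P(u_1\in J)$ for every $\mu$. This gives the upper bound in (A.2). The lower bound follows by taking $\beta_0$ and splines converging uniformly to $\eta_0$.

With probability tending to one, $B_1$ vanishes at all the retained $t_i$, while $B_1(0)=1$. Adjusting $\lambda_1$ then fits the outliers at no cost. So the unrestricted maximum of $W(\cdot,s)$ is $m+A(s)$, and $\hat\sigma$ and $\hat c$ do not depend on $(z^*,x^*)$. By (A.2) and the monotonicity of $A$, in probability,

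$$\hat\sigma\to s_\epsilon,\qquad A(\hat c)/n\to(1-\epsilon)a(\gamma(s_\epsilon))<\epsilon .$$

Hence $A(\hat c)<m$ with probability tending to one.

On these events, fix $K$. Let $\theta^*$ have $\|\beta^*\|>K$ and a constant $g^*$, chosen so that it passes through one retained observation. Choose $(z^*,x^*)$ by Lemma A.2 with $T=\hat c$. Then $W(\theta^*,\hat c)\ge m+1$, while any monotone fit with $\|\beta\|\le K$ has $W(\theta,\hat c)\le\max\{m,A(\hat c)\}=m$. Therefore $\|\hat\beta\|>K$, and $m^{\rm U}\le m$. ∎

## Appendix B: Monotone subsequences

We use three known results.

**(F1)** Let $\mathrm{lis}_n$ be the length of the longest increasing subsequence of a uniform random permutation of size $n$. Then $\mathrm{lis}_n/\sqrt n\to2$ in probability (Logan and Shepp, 1977; Vershik and Kerov, 1977). For $y\ge2$,

$$n^{-1/2}\log\mathbb P(\mathrm{lis}_n\ge y\sqrt n)\to-I(y)$$

(Seppäläinen, 1998; Deuschel and Zeitouni, 1999, Theorem 2).

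**(F2)** A family of subsets of a finite set with VC dimension at most $p$ contains an $\varepsilon$-cover, for the normalized Hamming distance, with at most $e(p+1)(2e/\varepsilon)^p$ elements (Haussler, 1995).

**(F3)** Let $Z$ be the size of the largest subfamily of finitely many independent variables that has a given property inherited by subfamilies. For $u>0$,

$$\mathbb P(Z\ge\mathbb EZ+u)\le e^{-u^2/(2\mathbb EZ+2u/3)},\qquad \mathbb P(Z\le\mathbb EZ-u)\le e^{-u^2/(2\mathbb EZ)}$$

(Boucheron *et al.*, 2000).

It suffices to argue along subsequences on which $p\log p/\sqrt n\to\kappa\in[0,\infty]$ and $\log p/\log n$ converges. If $\kappa<\infty$, then $\Lambda\sim I^{-1}(\kappa)\sqrt n$ and $p\log n=(2\kappa+o(1))\sqrt n$. In all cases,

$$p\log p\le\Lambda\log(\Lambda^2/n),\qquad p\le\Lambda=O(\sqrt n+p\log p). \tag{B.1}$$

The first inequality follows from $I(y)\le2y\log y$, and it is an asymptotic equality when $\kappa=\infty$. It implies $p\le\Lambda$, because $p\log(p^2/n)\le p\log p$. The last bound follows from the concavity of $I^{-1}$.

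By Lemma A.1, applied to the vector $(-t_i)_{i\in S}$, a set attaining $L(\mathcal G)$ almost surely has a projection that is *strictly* increasing in $t$. We may thus restrict attention to directions $b$ without ties. The ordering induced by $b$ is determined by the set of pairs $i<j$ with $b^\top(x_i-x_j)>0$, and these sets have VC dimension at most $p$. By Sauer's lemma, $m\ge p$ points admit at most $(em^2/p)^p$ such orderings; see Cover (1967) for the exact number.

### B.1 The upper bound in Theorem 3.2

Condition on the $x_i$. The $t_i$ are then in uniformly random order. Fix $\delta>0$.

**The case $\kappa=\infty$.** Let $m=\lceil(1+\delta)\Lambda\rceil$, which we may assume is at most $n$. Then

$$\mathbb P(L\ge m)\le\binom nm\frac{(em^2/p)^p}{m!}\le\exp\{5m-m\log(m^2/n)+p\log p\}.$$

By (B.1), the exponent is at most $5m-(m-\Lambda)\log(\Lambda^2/n)$, which tends to $-\infty$.

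**The case $\kappa<\infty$.** Here a union bound over all orderings gives the wrong constant, so we pass to a cover. Let $\mathcal R$ be the set of rank vectors $\tau$ of $(b^\top x_i)_{i\le n}$, so that $|\mathcal R|=e^{O(\sqrt n)}$. Call a set of indices a *chain* for $\tau$ if $\tau$ and $t$ order it in the same way. By (F2) with $\varepsilon=1/(\sqrt n\log^2n)$, there is $\mathcal R'\subset\mathcal R$ with

$$\log|\mathcal R'|\le(\kappa+o(1))\sqrt n$$

such that each $\tau\in\mathcal R$ disagrees with some $\tau'\in\mathcal R'$ on at most $\varepsilon n^2/2$ pairs. Consequently $\sum_i|\tau_i-\tau_i'|\le\varepsilon n^2$. With $\Delta=\sqrt n/\log n$, the set $\mathcal E_\tau=\{i:|\tau_i-\tau'_i|>\Delta\}$ has at most $\Delta\sqrt n$ elements.

List a set of indices in increasing order of $\tau$. Call an element *exceptional* if it lies in $\mathcal E_\tau$ (type 1), or if its rank exceeds that of its predecessor by at most $2\Delta$ (type 2). Deleting the exceptional elements of a chain for $\tau$ leaves a chain for $\tau'$.

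Fix $y>I^{-1}(\kappa)$, and put $j_0=\lceil\delta\sqrt n\rceil$ and $m=\lceil y\sqrt n\rceil+j_0$. A set of size $m$ with at least $j_0$ exceptional elements is determined by:

* a marking of $j_0$ exceptional positions with their types, which can be done in at most $3^m$ ways;
* the set of the $m-j_0$ unmarked elements;
* the set of marked elements of type 1;
* the rank gaps preceding the marked elements of type 2.

Using $v^j/j!\le e^{\sqrt n}(v/\sqrt n)^j$, the number of these sets is at most

$$3^me^{2\sqrt n}n^{(m-j_0)/2}(2\Delta)^{j_0}.$$

Each is a chain with probability $1/m!\le e^{\sqrt n}n^{-m/2}$. So the probability that some $\tau$ has such a chain is at most

$$|\mathcal R|\,3^me^{3\sqrt n}(2/\log n)^{j_0}\le\exp\{O(\sqrt n)-\delta\sqrt n\log\log n\}\to0 .$$

Outside this event, $L\ge m$ implies that some $\tau'\in\mathcal R'$ has a chain of size at least $y\sqrt n$. By (F1), this has probability at most $\exp\{(\kappa-I(y)+o(1))\sqrt n\}\to0$. Letting $y\downarrow I^{-1}(\kappa)$ and $\delta\downarrow0$ completes the proof. ∎

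### B.2 The lower bound in Theorem 3.2

Any $p$ carriers lie in an affine hyperplane, and $\mathcal M$ contains the constants. So $L(\mathcal M)\ge p$ for both classes. If $\log p/\log n\to1$, the asymptotic equality in (B.1) gives $\Lambda\sim p$, and the lower bound follows. From now on, assume $p\le n^{1-c}$ for some $c>0$. Then $\Lambda=o(n/\log n)$.

Sort the sample by $t$; the $x_i$ remain i.i.d. For an integer $w\ge0$, let $L_w$ be the largest size of a set of indices that differ pairwise by more than $w$ and along which some projection $b^\top x_i$ strictly increases. Clearly $L(\mathcal G)\ge L_w$. We prove the following stronger statement, which is also needed for splines.

**Lemma B.1.** *If C1 and C2 hold, $p\le n^{1-c}$ and $w=o(n/\Lambda)$, then $L_w\ge(1-o_P(1))\Lambda$.*

*Proof.* We apply the second moment method to the set of successful directions. The resulting bound is then amplified by concentration, a device due to Frieze (1990).

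*Step 1: blocks.* Fix $0<\delta<1/10$ and choose integers $\nu$, $d$ and $M$ as follows.

* If $\kappa=\infty$, take $\nu=d=1$ and $M=\lfloor(1-\delta)\Lambda\rfloor$.
* If $\kappa<\infty$, take a large fixed $\nu$, $d=\lceil y\sqrt\nu\rceil$ and $M=\lfloor\sqrt{n/\nu}\rfloor$. Here $y=I^{-1}((1-\delta)\kappa)$ if $\kappa>0$, and $y=2-\delta$ if $\kappa=0$.

Constants $C$ below may depend on $\delta$, $\nu$, $\kappa$ and $K_0$. Form $M$ consecutive blocks of $N=\lfloor n/M\rfloor$ indices. Note that $N\to\infty$, $N=O(M)$, $w=o(N)$ and $p=O(M)$.

For a unit vector $b$, split the line into consecutive intervals $J_1(b),\dots,J_M(b)$, each of probability $1/M$ under the law of $b^\top x_1$. Let $\mathcal J$ index the intervals lying between the quantiles of orders $\delta$ and $1-\delta$. Then $|\mathcal J|\ge(1-2\delta)M-2$ and, by Chebyshev's inequality,

$$\sum_{j\in\mathcal J}|J_j(b)|\le C. \tag{B.2}$$

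Let $U_j(b)$ be the set of indices $i$ in block $j$ with $b^\top x_i\in J_j(b)$. Call a subset of a block *admissible* if it has $\nu$ elements, they differ pairwise by more than $w$, and none is among the last $w$ of the block. The number $N_\nu$ of admissible sets satisfies $N_\nu\sim N^\nu/\nu!$.

Let $E_j(b)$ be the event that $U_j(b)$ is admissible and its projections contain an increasing subsequence of length $d$. With $\varrho=\mathbb P(\mathrm{lis}_\nu\ge d)$, its probability is

$$q=N_\nu M^{-\nu}(1-1/M)^{N-\nu}\varrho .$$

Thus $q\sim n/M^2$ if $\kappa=\infty$, and $q\to\varrho\, e^{-\nu}\nu^\nu/\nu!$ otherwise. In both cases $q\asymp n/M^2$. The event $E(b)=\bigcap_{j\in\mathcal J}E_j(b)$ has probability $q^{|\mathcal J|}$, and it implies $L_w\ge m:=d|\mathcal J|$. We claim that, for large $n$,

$$\mathbb P(L_w\ge m)>\exp(-\delta^2m/2). \tag{B.3}$$

If $\kappa=0$, one direction suffices. Indeed, by (F1), for large fixed $\nu$ we eventually have $q>1/\nu$ and $m\ge M\sqrt\nu$. Then (B.3) holds once $\log\nu<\delta^2\sqrt\nu/2$.

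Assume now that $\kappa>0$, so that $p\to\infty$. For large $n$,

$$M\log(1/q)\le(1-\delta/2)(p-2)\log p. \tag{B.4}$$

For $\kappa=\infty$, this follows from the asymptotic equality in (B.1). For $\kappa<\infty$, it holds for large fixed $\nu$, because (F1) gives $-\nu^{-1/2}\log(\varrho\, e^{-\nu}\nu^\nu/\nu!)\to(1-\delta)\kappa$ as $\nu\to\infty$.

*Step 2: two directions.* Let $v>0$ be the sine of the angle between $b$ and $b'$. By C2,

$$\pi_j:=\mathbb P\big(b^\top x_1\in J_j(b),\ b'^\top x_1\in J_j(b')\big)\le\min\Big\{\frac1M,\ \frac{K_0|J_j(b)||J_j(b')|}{v}\Big\}.$$

The sets $U_j(b)$ and $U_j(b')$ intersect with probability at most $N\pi_j$. Summing over disjoint admissible pairs for the remaining event gives

$$\mathbb P(E_j(b)\cap E_j(b'))\le N\pi_j+(N_\nu M^{-\nu}\varrho)^2(1-2/M+\pi_j)^{N-2\nu}.$$

For large $M$, the last term is at most $q^2(1-1/M)^{-2\nu}e^{2N\pi_j}$. Since $N\pi_j=O(1)$ and $N\le N/q^2\le CM^3/n$,

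$$\frac{\mathbb P(E_j(b)\cap E_j(b'))}{q^2}\le\Big(1+\frac CM\Big)\Big(1+C\sqrt{\frac{M^3\pi_j}{n}}\Big)^2 .$$

By (B.2) and the Cauchy–Schwarz inequality, $\sum_{j\in\mathcal J}\sqrt{\pi_j}\le C/\sqrt v$. Multiplying over the independent blocks and using the arithmetic–geometric mean inequality, we obtain

$$\frac{\mathbb P(E(b)\cap E(b'))}{q^{2|\mathcal J|}}\le C\,R(v),\qquad R(v)=\min\Big\{q^{-M},\ \Big(1+C\sqrt{\frac{M}{nv}}\Big)^{2M}\Big\}.$$

The term $q^{-M}$ comes from the trivial bound $\mathbb P(E(b)\cap E(b'))\le\mathbb P(E(b))$.

*Step 3: integration over the sphere.* Let $Y$ be the uniform measure of the set of unit vectors $b$ for which $E(b)$ occurs. For independent uniform directions, $v^2$ has the $\mathrm{Beta}((p-1)/2,1/2)$ law. This dominates the $\mathrm{Beta}((p-1)/2,1)$ law stochastically, because their likelihood ratio is increasing. As $R$ is nonincreasing,

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le C\int_0^1(p-1)v^{p-2}R(v)\,dv\le Cp\sup_{0<v\le1}v^{p-2}R(v).$$

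Define $v_0$ by $v_0^{p-2}=q^M$. By (B.4), $v_0\ge p^{-1+\delta/2}$, so $Mv_0\to\infty$. For $v\le v_0$ we have $v^{p-2}R(v)\le1$. On $[v_0,1]$, the logarithm of $v^{p-2}R(v)$ is at most

$$f(v)=(p-2)\log v+2M\log\Big(1+C\sqrt{M/(nv)}\Big).$$

This is a convex function of $\log v$, so its maximum is attained at an endpoint. Since $M=o(n)$, we have $f(1)=o(M)$. Moreover,

$$f(v_0)=2M\log\Big(\sqrt q+C\sqrt{qM/(nv_0)}\Big)\le o(M),$$

because $qM/(nv_0)\asymp1/(Mv_0)\to0$. Hence

$$\mathbb P(L_w\ge m)\ge\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge e^{-o(M)}.$$

As $m\ge M/2$, this proves (B.3).

*Step 4: concentration.* The property defining $L_w$ is inherited by subsets, so (F3) applies to the variables $(i,x_i)$. If $\mathbb EL_w\le(1-\delta)m$, its first inequality contradicts (B.3). Thus $\mathbb EL_w>(1-\delta)m$, and its second inequality gives $\mathbb P(L_w\ge(1-2\delta)m)\to1$. Finally, $\liminf m/\Lambda$ is bounded below by a quantity that tends to one as $\delta\downarrow0$. ∎

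### B.3 Proof of Theorem 3.3

**a)** The bound by $L(\mathcal G)$ follows from $\mathcal M_k\subset\mathcal G$. If $|S|=k+p$, the span of $\mathcal K_S$ has codimension at least $p$. Almost surely, the projection of $X_S$ on its orthogonal complement has rank $p$. So $X_Sb\in\mathcal K_S$ forces $b=0$.

**b)** After an affine transformation, the density of $x_1$ is bounded below on the ball $\{\|x\|\le2\}$. Take a unit vector $b^0$ and let $\lambda^0_j=j/k$, so that $g^0=g_{\lambda^0}$ takes values in $[0,1]$. Almost surely, all the numbers $x_i^\top b^0-g^0(t_i)$ are nonzero. Consider the polyhedral cone

$$\mathcal P=\big\{(b,\lambda):\ (x_i^\top b^0-g^0(t_i))(x_i^\top b-g_\lambda(t_i))\ge0\ \text{ for all } i\big\}.$$

For $(b,\lambda)\in\mathcal P$ and a knot interval $J$, no design point lies in

$$\{(x,t):\ t\in J,\ (x^\top b^0-g^0(t))(x^\top b-g_\lambda(t))<0\}.$$

On $J$, both splines are polynomials of degree less than $\ell$. So these sets belong to a fixed VC class. By the $\varepsilon$-net theorem (Blumer *et al.*, 1989), with probability tending to one, all the sets in that class that miss the sample have probability at most $C\log n/n$. We work on this event. By C3, their conditional probability given $t\in J$ is uniformly $O(k\log n/n)=o(1/k)$.

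If $b=0$, the conditional probability given $t$ is bounded below wherever $g_\lambda(t)\ne0$. Hence each polynomial piece of $g_\lambda$ vanishes, and $\lambda=0$.

If $b\neq0$, rescale so that $\|b\|=1$. Comparing the volumes of the two caps of the ball shows that the conditional probability given $t$ is at least a constant times $\min\{1,|g_\lambda(t)-g^0(t)|\}$. By Markov's inequality for polynomials, $|g_\lambda-g^0|$ is at least half its maximum over $J$ on a fixed fraction of $J$. Thus $\|g_\lambda-g^0\|_\infty=o(1/k)$. The stability bound $\max_j|\lambda_j-\lambda_j^0|\le C_\ell\|g_\lambda-g^0\|_\infty$ for B-splines (Schumaker, 1981) then gives $\max_j|\lambda_j-j/k|<1/(2k)$ for large $n$.

Consequently, every nonzero element of $\mathcal P$ has $b\ne0$ and $0<\lambda_1<\dots<\lambda_k$. The cone $\mathcal P\subset\mathbb R^{k+p}$ contains $(b^0,\lambda^0)$ and contains no line, so it has an extreme ray. At least $k+p-1$ of its defining inequalities are equalities on that ray. Hence $L(\mathcal M_k)\ge k+p-1$.

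**c)** The upper bound follows from a) and Theorem 3.2. The case $\log p/\log n\to1$ was settled at the beginning of B.2, so assume $p\le n^{1-c}$.

By C3, the support of each $B_j$ has length $O(1/k)$. Apply Chernoff's bound on a grid of $\min(k,n)$ equal intervals. With probability tending to one, no support contains more than $w=\lceil C(n/k+\log n)\rceil$ of the $t_i$. Since $w=o(n/\Lambda)$, Lemma B.1 applies.

Take a direction $b$ and a set of indices attaining $L_w$. The support of each $B_j$ contains at most one of the corresponding $t_i$, and in that case we put $\lambda_j=b^\top x_i$. These values are nondecreasing in $j$, so they extend to an ordered vector $\lambda$. Since $\sum_jB_j=1$, we have $g_\lambda(t_i)=b^\top x_i$ on the whole set. Therefore $L(\mathcal M_k)\ge L_w\ge(1-o_P(1))\Lambda$. ∎

## References

Álvarez, E. and Yohai, V. (2012). M-estimators for isotonic regression. *J. Statist. Plann. Inference*, **142**.

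Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, **36**.

Boente, G., Rodriguez, D. and Vena, P. (2018). Robust estimators in a generalized partly linear regression model under monotony constraints. arXiv:1802.07998.

Boucheron, S., Lugosi, G. and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures Algorithms*, **16**.

Cover, T. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.*, **15**.

Deuschel, J.-D. and Zeitouni, O. (1999). On increasing subsequences of i.i.d. samples. *Combin. Probab. Comput.*, **8**.

Donoho, D. and Huber, P. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Du, J., Sun, Z. and Xie, T. (2013). M-estimation for the partially linear regression model under monotonic constraints. *Statist. Probab. Lett.*, **83**.

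Frieze, A. (1990). On the independence number of random graphs. *Discrete Math.*, **81**.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference*, **107**.

Huber, P. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.*, **12**.

Kruskal, J. (1953). Monotonic subsequences. *Proc. Amer. Math. Soc.*, **4**.

Logan, B. and Shepp, L. (1977). A variational problem for random Young tableaux. *Adv. Math.*, **26**.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, **30**.

Lu, M. (2010). Spline-based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints. *J. Multivariate Anal.*, **101**.

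Müller, C. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference*, **45**.

Müller, C. and Neykov, N. (2003). Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. *J. Statist. Plann. Inference*, **116**.

Odlyzko, A., Shearer, J. and Siders, R. (1997). Monotonic subsequences in dimensions higher than one. *Electron. J. Combin.*, **4**(2), R14.

Rousseeuw, P. and Yohai, V. (1984). Robust regression by means of S-estimators. *Lecture Notes in Statistics*, **26**. Springer.

Schumaker, L. (1981). *Spline Functions: Basic Theory*. Wiley.

Seppäläinen, T. (1998). Large deviations for increasing sequences on the plane. *Probab. Theory Related Fields*, **112**.

Vershik, A. and Kerov, S. (1977). Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tables. *Soviet Math. Dokl.*, **18**.

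Yohai, V. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.*, **15**.
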